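\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp duality gaps and Newton rates\\ for $\ell_p$-ball projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Won, Lange and Xu project onto the $\ell_p$ ball in $\mathbb{R}^d$ by maximizing a univariate dual. They bound the backtracking of Newton's method when $p>1$, and give a sufficient condition for a zero duality gap when $p<1$. We strengthen both results. For $p<1$ we determine the gap of every instance within a factor of four, uniformly in $p$, the dimension, the data and the radius. As the effective support grows, the gap is asymptotic to half a squared Newton decrement. Its integral over the constraint level is $c_p\log d+O_p(1)$ in the worst case over data in the unit cube, with $c_p$ explicit, whereas the Shapley--Folkman bound has order $d$. For every data vector, the gap is positive on exactly a fraction $[2(1-p)/(2-p)]^p$ of the constraint levels. For $p>1$ we show that the Newton method, started at an explicit point, never backtracks and obeys an iteration bound free of the data. For $p\ge2$ we find its exact worst-case error at every iteration.
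\end{abstract}

\section{Introduction}

This paper studies how well one Lagrange multiplier solves the projection problem
\begin{equation}\label{P}\tag{P}
 \min_{\bx\in\mathbb{R}^d} f_0(\bx)=\frac12\|\bx-\by\|_2^2
 \quad\text{subject to}\quad \|\bx\|_p\le r ,
\end{equation}
where $\|\bx\|_p=(\sum_i|x_i|^p)^{1/p}$ and $p>0$. Projected gradient methods for sparse recovery and multi-task learning solve \eqref{P} once per iteration, each time with a new $\by$. Guarantees that hold uniformly in $\by$ are therefore the useful ones.

\citet{won} treat the convex range $p>1$ and the non-convex range $p<1$ together, through the dual
\begin{equation}\label{D}\tag{D}
 \max_{\mu\ge0} g(\mu),\qquad g(\mu)=\min_{\bx}\mathcal{L}(\bx,\mu),\qquad
 \mathcal{L}(\bx,\mu)=f_0(\bx)+\frac{\mu}{p}\big(\|\bx\|_p^p-r^p\big).
\end{equation}
They prove two guarantees. For $p>1$, their Proposition~2 states that Newton ascent on $g$ becomes quadratically convergent after a bounded amount of backtracking. The constants in that bound grow without limit with $\by$, even for fixed $d$ and $p$. For $p<1$, their Proposition~3 states that the duality gap
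\[
 \Gamma=\min_{\|\bx\|_p\le r}f_0(\bx)-\max_{\mu\ge0}g(\mu)
\]
vanishes if some minimizer of the Lagrangian at the optimal multiplier has norm exactly $r$. They report that a positive gap is rare and small, but the proposition determines neither its frequency nor its size. General results of Shapley--Folkman type \citep{aubin,udell} give $\Gamma=O(\|\by\|_\infty^2)$, which does not improve with the dimension.

Our main result replaces the sufficient condition by an unconditional two-sided estimate. Let $0<p<1$, and write $b=r^p$ and $\theta=2(1-p)/(2-p)$.
\begin{enumerate}
\item Whenever the sufficient condition fails, $A/4\le\Gamma\le A$, where $A>0$ is the least of three closed-form expressions in the dual solution. An explicit feasible point certifies the upper bound (Proposition~\ref{prop:four}).
\item For every $\by$, the levels $b\in(0,\|\by\|_p^p)$ with $\Gamma>0$ make up exactly the fraction $\theta^p$ of that interval (Corollary~\ref{cor:measure}). At $p=1/2$ this is about $82\%$, so positive gaps are common.
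\item The gap equals half a squared Newton decrement, up to a relative error $100/(p^2K)$, where $K$ is an effective support size (Proposition~\ref{prop:sharp}).
\item The worst-case integrated gap is logarithmic in the dimension (Proposition~\ref{prop:integral}):
\[
 \sup_{\|\by\|_\infty=1}\int_0^{\|\by\|_p^p}\Gamma\,db=\frac{(2-p)\theta^{2+p}}{48p^2}\log d+O_p(1).
\]
\end{enumerate}
For $p>1$ we reduce the number of backtracks to zero and remove the data from the iteration bound, changing only the starting point (Proposition~\ref{prop:newton}). In both ranges the proofs rest on the sign and relative size of a third derivative.

Section~\ref{sec:prox} collects facts about the dual. Section~\ref{sec:convex} treats $p>1$, and Sections~\ref{sec:gap} and~\ref{sec:sharp} treat $p<1$. Section~\ref{sec:related} compares the results with earlier work.

\section{Describing the dual via the proximal map}\label{sec:prox}

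\subsection{Reductions}

Sign changes, permutations and the deletion of zero coordinates of $\by$ affect neither optimal value. We therefore assume
\[
 y_1\ge\dots\ge y_d>0,\qquad 0<b=r^p<\|\by\|_p^p .
\]
A projection is then nonnegative and lies on the boundary of the ball \citep[see also][]{bahmani}. By the rearrangement inequality it can be taken nonincreasing.

The Lagrangian separates into the problems of minimizing $\frac12(x-y_i)^2+\frac\mu p|x|^p$. Let $x_i(\mu)$ be the largest minimizer. When positive, it solves
\begin{equation}\label{eq:stat}
 x+\mu x^{p-1}=y_i .
\end{equation}
Wherever all $x_i=x_i(\mu)$ are differentiable, differentiation of $g$ and of \eqref{eq:stat} gives
\begin{equation}\label{eq:gder}
 g'(\mu)=\frac1p\Big(\sum_i x_i^p-b\Big),\qquad
 g''(\mu)=-\sum_{i:\,x_i>0}\frac{x_i^{2p-2}}{1+\mu(p-1)x_i^{p-2}} .
\end{equation}
For $p>1$ this covers every $\mu>0$, and all $x_i$ are positive.

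\subsection{Thresholds and jumps for $p<1$}\label{sec:jumps}

For $0<p<1$ and $\mu>0$, define $\tau$ by $\mu=(1-\theta)\theta^{1-p}\tau^{2-p}$. We use Theorem~1 of \citet{marjanovic} in the following form. The univariate minimizer is $0$ if $y_i<\tau$. The minimizers are exactly $0$ and $\theta\tau$ if $y_i=\tau$. If $y_i>\tau$, the minimizer is the unique root of \eqref{eq:stat} above $\theta\tau$.

Since $(1-p)(1-\theta)/\theta=p/2$, we have
\begin{equation}\label{eq:half}
 (1-p)\mu x^{p-2}=\frac p2\Big(\frac{x}{\theta\tau}\Big)^{p-2}\le\frac p2
 \qquad(x\ge\theta\tau).
\end{equation}
Let $\omega_i$ be the multiplier with $\tau=y_i$. By \eqref{eq:stat} and \eqref{eq:half}, on $(0,\omega_i]$ the function $x_i(\mu)$ is continuous, decreasing and at least $\theta y_i$, and it tends to $y_i$ as $\mu\downarrow0$. Define
\[
 J_k=(\theta y_k)^p,\qquad P_k=\sum_{i\le k}x_i(\omega_k)^p,\qquad I_k=(P_k-J_k,\,P_k).
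\]
We have $P_1=J_1$, $P_k\le P_{k+1}-J_{k+1}$ and $P_d<\|\by\|_p^p$. Thus the \emph{jump intervals} $I_1,\dots,I_d$ are disjoint subsets of $(0,\|\by\|_p^p)$, even when $\by$ has ties.

Suppose that $b$ lies in no $I_k$, and put $\omega_{d+1}=0$. By the intermediate value theorem there are $k$ and a positive $\mu\in[\omega_{k+1},\omega_k]$ with $\sum_{i\le k}x_i(\mu)^p=b$. The vector $(x_1(\mu),\dots,x_k(\mu),0,\dots,0)$ minimizes $\mathcal{L}(\cdot,\mu)$ and has norm $r$. Its objective value is $g(\mu)$, so $\Gamma=0$. This is the case covered by Proposition~3 of \citet{won}. The case $b\in I_k$ is the subject of Section~\ref{sec:gap}.

\section{Removing the line search via relative curvature ($p>1$)}\label{sec:convex}

In this section we rescale to $r=1$ and put $q=p/(p-1)$. The dual has a unique maximizer $\mu^\star$, and the projection is $\bx^\star=\bx(\mu^\star)$. Algorithm~2 of \citet{won} computes the step $\Delta=-g'(\mu)/g''(\mu)$. It accepts the full step if $g(\mu+\Delta)\ge g(\mu)+\alpha g'(\mu)\Delta$, where $\alpha\in(0,1/2)$, and backtracks otherwise.

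\paragraph{Curvature}
Put $z_i=y_i-x_i=\mu x_i^{p-1}$ and write $G=-g''=\sum_iG_i$, where
\[
 G_i=\frac{x_i^{2p-1}}{x_i+(p-1)z_i}.
 \qquad\text{Let}\qquad
 \gamma_i=\frac{(p-1)z_i}{x_i+(p-1)z_i}\in(0,1).
\]
Differentiating \eqref{eq:stat} in $\mu$ gives
\begin{equation}\label{eq:elastic}
 \frac{\mu x_i'}{x_i}=-(q-1)\gamma_i,\qquad
 \frac{\mu G_i'}{G_i}=-(q+1)\gamma_i+(q-2)\gamma_i(1-\gamma_i)=-3\gamma_i-(q-2)\gamma_i^2 .
\end{equation}
The function $3\gamma+(q-2)\gamma^2$ increases from $0$ to $q+1$ on $[0,1]$. Hence
\begin{equation}\label{eq:G}
 (\mu/m)^{q+1}\le G(m)/G(\mu)\le1\qquad(0<\mu\le m).
\end{equation}

\paragraph{Starting point}
Let $R=d^{|1-2/p|}=d^{|1/p-1/q|}$ and
\begin{equation}\label{eq:start}
 \mu_0=\max\big\{y_1-1,\ (\|\by\|_p-1)\min(1,d^{1-2/p})\big\}.
\end{equation}
We claim that $\mu_0\le\mu^\star\le R\mu_0$. The residual $\bz=\by-\bx^\star$ satisfies $\|\bz\|_q=\mu^\star$, by \eqref{eq:stat} and $\|\bx^\star\|_p=1$. The triangle inequality gives $\|\bz\|_p\ge\|\by\|_p-1$ and $\|\bz\|_\infty\ge y_1-1$, so $\mu^\star\ge\mu_0$. Comparison with the feasible point $\by/\|\by\|_p$ gives $\|\bz\|_2\le(\|\by\|_p-1)\|\by\|_2/\|\by\|_p$. For $p\le2$ it follows that $\mu^\star\le\|\bz\|_2\le\|\by\|_p-1$. For $p\ge2$ it follows that $\mu^\star\le d^{1/q-1/2}\|\bz\|_2\le R(\|\by\|_p-1)$. This proves the claim.

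The iteration is governed by the map
\[
 T(s)=s+\frac{s(1-s^q)}{q},\qquad 0\le s\le1 .
\]
It is increasing, with $T(1)=1$, $T'(1)=0$ and $T''(s)=-(q+1)s^{q-1}$.

\begin{proposition}\label{prop:newton}
Let $p>1$ and start the dual Newton method at \eqref{eq:start}.
\begin{enumerate}
\item[(i)] The method never backtracks, and $T(\mu_n/\mu^\star)\le\mu_{n+1}/\mu^\star\le1$ for all $n$.
\item[(ii)] If $j\ge0$ and $n=\lceil4\log_2d+\frac12\log_2(q+1)\rceil+j$, then for every $i$
\[
 0\le1-\frac{\mu_n}{\mu^\star}\le2^{-2^j},\qquad
 0\le\log\frac{x_i(\mu_n)}{x_i^\star}\le4\cdot2^{-2^j}.
\]
\item[(iii)] If $p\ge2$, then $\inf_{\by}\mu_n/\mu^\star=T^n(1/R)$ for every $n$, where $T^n$ is the $n$-fold iterate. The worst-case number of steps needed for $1-\mu_n/\mu^\star\le\varepsilon\le1/4$ is
\[
 \frac{(1-2/p)\log d}{\log(2-1/p)}+\log_2\log\frac1\varepsilon+O(1),
\]
with an absolute implied constant.
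\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $0<\mu\le\mu^\star$ the step is
\begin{equation}\label{eq:step}
 \Delta=\int_\mu^{\mu^\star}\frac{G(m)}{G(\mu)}\,dm .
\end{equation}
By \eqref{eq:G}, $\mu[1-(\mu/\mu^\star)^q]/q\le\Delta\le\mu^\star-\mu$. Since $G$ decreases,
\[
 g(\mu+\Delta)\ge g(\mu)+g'(\mu)\Delta-\tfrac12G(\mu)\Delta^2=g(\mu)+\tfrac12g'(\mu)\Delta .
\]
So the full step is accepted, and (i) follows by induction.

(ii) We first show that $G(\mu_0)/G(\mu^\star)\le d^4$. For $p\ge2$, \eqref{eq:G} bounds this ratio by $R^{q+1}\le d^3$. Let $p<2$. All $x_i(\mu_0)\le1$ because $1+\mu_0\ge y_1$, and $d^{-1/p}\le x_1^\star\le1$. Therefore
\[
 G(\mu_0)\le\frac{d}{1+(p-1)\mu_0},\qquad
 G(\mu^\star)\ge G_1(\mu^\star)\ge\frac{d^{-2}}{1+(p-1)\mu^\star},
\]
and the ratio is at most $d^3R\le d^4$.

Next we use the potential argument of \citet{radzik}. If $\mu_n<\mu^\star$, the inequality $g'(\mu_{n+1})\le g'(\mu_n)-G(\mu_{n+1})(\mu_{n+1}-\mu_n)$ reads
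\[
 \frac{g'(\mu_{n+1})}{g'(\mu_n)}+\frac{G(\mu_{n+1})}{G(\mu_n)}\le1 .
\]
So the product $g'G$ falls by a factor of at least four per step. With $e_n=1-\mu_n/\mu^\star$,
\[
 G(\mu^\star)^2\mu^\star e_n\le g'(\mu_n)G(\mu_n)\le4^{-n}G(\mu_0)^2\mu^\star ,
\]
whence $e_n\le d^84^{-n}$. At the index with $j=0$ this gives $\frac{q+1}2e_n\le\frac12$. By (i) and Taylor's theorem, $e_{n+1}\le\frac{q+1}2e_n^2$. Thus $e_n\le\frac2{q+1}2^{-2^j}$ for every $j$. Finally, \eqref{eq:elastic} gives $0\le\log(x_i(\mu_n)/x_i^\star)\le(q-1)\log(\mu^\star/\mu_n)\le2(q-1)e_n$.

(iii) The bound $\mu_n/\mu^\star\ge T^n(1/R)$ follows from (i). For $\by=t\mathbf{1}$ we have $\mu^\star=d^{1/q}(t-d^{-1/p})=R\mu_0$. On $[\mu_0,\mu^\star]$, \eqref{eq:elastic} gives $x_i\le R^{q-1}$, so $\gamma_i\to1$ uniformly there as $t\to\infty$. The left inequality of \eqref{eq:G} then becomes an equality, uniformly on this interval. By \eqref{eq:step} and induction, $\mu_n/\mu^\star\to T^n(1/R)$.

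It remains to count iterations of $T$ for $1<q\le2$. While $s\le1/2$, we have $T(s)\ge5s/4$ and $T(s)=(2-1/p)\,s\,[1-s^q/(q+1)]$. The first fact bounds the product of the bracketed factors below by an absolute constant. Hence the orbit of $1/R$ passes $1/2$ after $\log R/\log(2-1/p)+O(1)$ steps. After that, the error $e=1-s$ is mapped into $[e^2/2,\,3e^2/2]$. This gives the stated count as an upper bound. If $R\ge2$, the first error below $1/2$ is at least $1-T(1/2)\ge1/4$, which gives the matching lower bound.
\end{proof}

\begin{remark}
The displayed count in (iii) is to be read as an equality when $R\ge2$ and as an upper bound when $R<2$. In the latter case the starting point may already be accurate; it is exact if $p=2$ or $d=1$. The identity $\inf_{\by}\mu_n/\mu^\star=T^n(1/R)$ holds for all $R$.
\end{remark}

\section{Determining the duality gap via reduced costs ($p<1$)}\label{sec:gap}

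From now on $0<p<1$. Fix $b\in I_k$, and abbreviate $\omega=\omega_k$, $J=J_k$, $\hat x_i=x_i(\omega)$ and $\hat t_i=\hat x_i^p$ for $i\le k$. Put
\[
 \delta_-=b-\sum_{i<k}\hat t_i>0,\qquad \delta_+=\sum_{i\le k}\hat t_i-b>0,\qquad\text{so that }\delta_-+\delta_+=J .
\]
Both $(\hat x_1,\dots,\hat x_{k-1},0,\dots,0)$ and $(\hat x_1,\dots,\hat x_k,0,\dots,0)$ minimize $\mathcal{L}(\cdot,\omega)$. They yield the supergradients $-\delta_-/p$ and $\delta_+/p$ of $g$, so $\omega$ solves \eqref{D}.

\subsection{Shape of the reduced costs}

In the variable $t=x^p\ge0$, define the \emph{reduced cost}
\[
 \rho_i(t)=\tfrac12(t^{1/p}-y_i)^2+\frac{\omega t}p-\min_{x\ge0}\Big\{\tfrac12(x-y_i)^2+\frac\omega px^p\Big\}\ge0 .
\]
For $i\le k$ it vanishes at $\hat t_i$ and at no other positive $t$. For $i\ge k$ it vanishes at $0$. Because projections lie on the boundary,
\begin{equation}\label{eq:reduced}
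 \Gamma=\min\Big\{\sum_{i}\rho_i(t_i):\ \bt\ge\mathbf{0},\ \sum_it_i=b\Big\}.
\end{equation}
With $x=t^{1/p}>0$, the derivatives in $t$ are
\begin{equation}\label{eq:rho}
\begin{gathered}
 \rho_i'=\frac{\omega-(y_i-x)x^{1-p}}p,\qquad
 \rho_i''=\frac{x^{1-2p}[(2-p)x-(1-p)y_i]}{p^2},\\
 \rho_i'''=\frac{(1-p)x^{1-3p}[2(2-p)x-(1-2p)y_i]}{p^3}.
\end{gathered}
\end{equation}
Let $C_i=[(\theta y_i/2)^p,\infty)$. On $C_i$ the function $\rho_i$ is strictly convex and $\rho_i'''>0$. To the left of $C_i$ we have $\rho_i''<0$. For $i\le k$, the inequality $\hat x_i\ge\theta y_i$ shows that $2^{-p}\hat t_i\in C_i$. For these indices define
\[
 a_i=p^2\hat x_i^{2p-2},\qquad h_i=\frac1{\rho_i''(\hat t_i)}=\frac{a_i}{1-(1-p)\omega\hat x_i^{p-2}} .
\]
By \eqref{eq:half} and $\hat x_i\ge\hat x_k=\theta y_k$,
\begin{equation}\label{eq:ah}
 a_i\le h_i\le2a_i,\qquad h_i\le h_k=\frac{2p^2(\theta y_k)^{2p-2}}{2-p},\qquad \hat t_i\ge\hat t_k=J .
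\end{equation}

Although $\rho_i$ changes curvature on $[0,\hat t_i]$, its square root does not. This is what makes the constants below independent of $p$.

\begin{lemma}\label{lem:one}
Let $i\le k$.
\begin{enumerate}
\item[(a)] $\rho_i(\hat t_i+s)\ge s^2/(2h_i)$ for $s\ge0$.
\item[(b)] $\sqrt{\rho_i}$ is concave on $[0,\hat t_i]$, and $\rho_i(\hat t_i-s)\le s^2/(2h_i)$ for $0\le s\le\hat t_i$.
\item[(c)] $\rho_i(\hat t_i-s)\ge s^2/(6a_i)$ for $0\le s\le(1-2^{-p})\hat t_i$.
\item[(d)] If $2^{-p}\le1+s/\hat t_i\le2^p$, then
$\displaystyle\Big|\rho_i(\hat t_i+s)-\frac{s^2}{2h_i}\Big|\le\frac{14|s|}{p\hat t_i}\cdot\frac{s^2}{2h_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index. Part (a) holds because $\rho(\hat t)=\rho'(\hat t)=0$ and $\rho''$ increases on $C$.

For (b), let $Q=2\rho\rho''-(\rho')^2$. On $C$ we have $Q'=2\rho\rho'''\ge0$ and $Q(\hat t)=0$, so $Q\le0$ on $C\cap(0,\hat t]$. To the left of $C$, $Q\le0$ because $\rho''<0$. Hence $(\sqrt\rho)''=Q/(4\rho^{3/2})\le0$ on $(0,\hat t)$, and concavity extends to the endpoints by continuity. The inequality in (b) says that $\sqrt\rho$ lies below its left tangent at $\hat t$.

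Parts (c) and (d) are invariant under rescaling, so let $\hat x=\hat t=1$. Then $a=p^2$, $y=1+\omega$ and $\omega\le p/[2(1-p)]$.

By concavity of $\sqrt\rho$, it suffices to prove (c) at $s=1-2^{-p}$, that is, at $x=1/2$. Put $w=s/p=\int_0^{\log2}e^{-pu}\,du\ge1/2$. Then
\begin{align*}
 2\rho(2^{-p})=\frac14-2\omega\Big(w-\frac12\Big)
 &\ge\frac{2^{1-p}-1}{2(1-p)}-\frac14\\
 &\ge\frac{\log2}2-\frac14+\frac{(\log2)^2}4(1-p)\ \ge\ 0.09+0.12(1-p).
\end{align*}
Since $w^2$ is convex in $p$, we have $w^2\le p/4+(1-p)(\log2)^2\le0.25+0.24(1-p)$. Thus $2\rho(2^{-p})\ge w^2/3=s^2/(3a)$.

For (d), we have $x\in[1/2,2]$ and $(1-p)y\le1$. Both $x^{2-3p}$ and $x^{1-3p}$ are at most $4$, so \eqref{eq:rho} gives $|\rho'''|\le20/p^3\le40/(ph)$. Taylor's theorem yields (d) with constant $40/3$.
\end{proof}

\subsection{Location of the projection}

Part (c) covers only coordinates that shrink by at most one half. The next lemma shows that this is enough.

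\begin{lemma}\label{lem:loc}
Let $\bt$ be a nonincreasing minimizer in \eqref{eq:reduced}. Then $t_i=0$ for $i>k$. If $t_k>0$, then $\rho_i'(t_i)=\rho_k'(t_k)$ and $t_i\ge2^{-p}\hat t_i$ for all $i<k$.
\end{lemma}

\begin{proof}
Let $n$ be the number of positive coordinates, and put $x_i=t_i^{1/p}$. The derivatives $\rho_i'(t_i)$, $i\le n$, coincide. By \eqref{eq:rho}, $(y_i-x_i)x_i^{1-p}$ has a common value $\mu$, and
\[
 p^2\rho_i''(t_i)=x_i^{2-2p}\,[1-(1-p)\mu x_i^{p-2}] .
\]
If this is negative for some $i<n$, it is also negative for the index $n$, since $x_n\le x_i$. A small transfer between $t_i$ and $t_n$ would then lower the objective. Hence $t_i\in C_i$ for all $i<n$.

Suppose $n>k$. Then $\sum_{i\le k}t_i<b<\sum_{i\le k}\hat t_i$, and in particular $\sum_{i\le k}\rho_i(t_i)>0$. Choose $\lambda\in(0,1)$ so that the numbers $(1-\lambda)t_i+\lambda\hat t_i$, $i\le k$, sum to $b$, and set the other coordinates to zero. By convexity on the $C_i$, this point costs at most $(1-\lambda)\sum_{i\le k}\rho_i(t_i)<\Gamma$. So $n\le k$.

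Now let $n=k$ and $\phi_i(x)=(y_i-x)x^{1-p}$. This function is maximal at $\theta y_i/2$ and strictly decreasing beyond. Since $\hat x_k/2=\theta y_k/2$, for $i<k$ we get
\[
 \phi_i(x_i)=\mu\le\phi_k(\hat x_k/2)=2^{p-1}\big(\omega+\tfrac12\hat x_k^{2-p}\big)
 \le2^{p-1}\big(\omega+\tfrac12\hat x_i^{2-p}\big)=\phi_i(\hat x_i/2).
\]
Both $x_i$ and $\hat x_i/2$ are at least $\theta y_i/2$, so $x_i\ge\hat x_i/2$.
\end{proof}

\subsection{The gap within a factor of four}

The dual solution can be repaired in three ways: drop coordinate $k$ and enlarge the others, keep it and shrink all active coordinates, or let it absorb the whole discrepancy. With $S_-=\sum_{i<k}a_i$ and $S_+=S_-+a_k$, the associated quantities are
\[
 A_-=\frac{\delta_-^2}{2S_-},\qquad A_+=\frac{\delta_+^2}{2S_+},\qquad
 A_0=\rho_k(\delta_-)=\frac12\delta_-^{2/p}-y_k\delta_-^{1/p}+\frac{\omega\delta_-}p ,
\]
where $A_-=\infty$ if $k=1$. All three are positive.

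\begin{proposition}\label{prop:four}
Let $0<p<1$, $b\in I_k$ and $A=\min\{A_-,A_0,A_+\}$. Then
\[
 \tfrac14A\le\Gamma\le A .
\]
A feasible $\bx$ with $f_0(\bx)\le g(\omega)+A$ is given in closed form by the dual solution.
\end{proposition}

\begin{proof}
\emph{Upper bound.} In each construction, unspecified coordinates are zero. The point with $t_i=\hat t_i$ for $i<k$ and $t_k=\delta_-$ costs $A_0$ in \eqref{eq:reduced}. The point with $t_i=\hat t_i-\delta_+a_i/S_+$ for $i\le k$ is nonnegative, because $\delta_+<J\le\hat t_i$. By Lemma~\ref{lem:one}(b) and $h_i\ge a_i$, it costs at most $A_+$. For $k\ge2$, take
\[
 x_i=\hat x_i+\frac{p\,\delta_-}{S_-}\hat x_i^{p-1}\qquad(i<k).
\]
Concavity of $x^p$ gives $\sum_ix_i^p\le\sum_{i<k}\hat t_i+\delta_-=b$. Since $y_i-\hat x_i=\omega\hat x_i^{p-1}$, expanding the square gives
\[
 f_0(\bx)=f_0(\hat x_1,\dots,\hat x_{k-1},0,\dots,0)-\frac{\omega\delta_-}p+A_-=g(\omega)+A_- .
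\]

\emph{Lower bound.} Take $\bt$ as in Lemma~\ref{lem:loc}. If $k=1$, then $t_1=\delta_-$ and $\Gamma=A_0$. Let $k\ge2$, and put
\begin{equation}\label{eq:sigma}
 H=\sum_{i<k}h_i,\qquad \sigma=\sum_{i<k}(t_i-\hat t_i)=\delta_--t_k .
\end{equation}
If $\sigma\ge0$, apply Lemma~\ref{lem:one}(a) and the Cauchy--Schwarz inequality to the coordinates with $t_i\ge\hat t_i$. This gives
\begin{equation}\label{eq:up}
 \sum_{i<k}\rho_i(t_i)\ge\frac{\sigma^2}{2H}\ge\frac{\sigma^2}{4S_-}\qquad(\sigma\ge0).
\end{equation}
If $\sigma<0$, then $t_k>0$. By Lemma~\ref{lem:loc} we may apply Lemma~\ref{lem:one}(c) in the same way to the coordinates with $t_i\le\hat t_i$. In both cases
\[
 \Gamma\ge\rho_k(t_k)+\frac{\sigma^2}{6S_-}.
\]
If $t_k\le\delta_-$, put $\lambda=t_k/\delta_-$, so that $\sigma=(1-\lambda)\delta_-$. Otherwise put $\lambda=\max\{J-t_k,0\}/\delta_+$, so that $|\sigma|\ge(1-\lambda)\delta_+$. The function $\sqrt{\rho_k}$ is concave on $[0,J]$ and vanishes at both ends, so $\rho_k(t_k)\ge\lambda^2A_0$ in either case. As $S_-\le S_+$,
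\[
 \Gamma\ge\big[\lambda^2+\tfrac13(1-\lambda)^2\big]A\ge\tfrac14A. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:measure}
The gap is positive if and only if $b\in I_1\cup\dots\cup I_d$. For every $d$ and $\by$, this set has measure $\theta^p\|\by\|_p^p$. If $r$ is uniform on $(0,\|\by\|_p)$, the gap is positive with probability at least $\theta$, with equality for $d=1$.
\end{corollary}

\begin{proof}
The first statement combines Section~\ref{sec:jumps} with Proposition~\ref{prop:four}. The second holds because the $I_k$ are disjoint and have lengths $(\theta y_k)^p$. For the third, $v=b/\|\by\|_p^p$ has the increasing density $v^{1/p-1}/p$ on $(0,1)$. Among sets of measure $\theta^p$, the least probable is therefore $(0,\theta^p)$. It has probability $\theta$, and it is the set that occurs for $d=1$.
\end{proof}

\begin{remark}
The experiments of \citet{won} draw $r$ in exactly this way. A positive gap thus has probability at least $2/3$ there for $p=0.5$, and at least $18/19$ for $p=0.1$. This does not conflict with the tiny values in their tables. Those are computed after rescaling to $r=1$, which divides the gap by $r^2$, typically of order $d^{2/p}$.
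\end{remark}

\section{Finding sharp constants via the Newton decrement}\label{sec:sharp}

\subsection{Large effective support}

For $b\in I_k$, let $H=\sum_{i<k}h_i$ as before, and define the \emph{effective support size} $K=K_k=H/h_k$. It depends on $\by$ and $k$ but not otherwise on $b$. By \eqref{eq:ah}, $h_i/h_k\ge a_i/(2a_k)\ge\frac12(\theta y_k/y_i)^{2-2p}$. Moreover $\theta^{2-2p}\ge(1-p)^{2-2p}\ge e^{-2/e}>2/5$. Hence
\begin{equation}\label{eq:K}
 \frac15\sum_{i<k}\Big(\frac{y_k}{y_i}\Big)^{2-2p}\le K\le k-1 .
\end{equation}
Proposition~\ref{prop:four} and \eqref{eq:ah} already give
\begin{equation}\label{eq:crude}
 \Gamma\le A_+\le\frac{J^2}{H+h_k}\le\frac{y_k^2}{p^2(K+1)} .
\end{equation}
The leading term of the gap turns out to be
\[
 N=\frac{\delta^2}{2H},\qquad\delta=\min\{\delta_-,\delta_+\}.
\]
If $y_k$ is not tied with another coordinate, then \eqref{eq:gder} shows that
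\[
 N=\frac{\min\{g'(\omega-)^2,\ g'(\omega+)^2\}}{2\,|g''(\omega+)|},
\]
half a squared Newton decrement at the kink of $g$.

\begin{proposition}\label{prop:sharp}
If $b\in I_k$ and $p^2K\ge100$, then
\[
 \Big|\frac{\Gamma}{N}-1\Big|\le\frac{100}{p^2K}.
\]
Let $e$ be a point of $\{0,J\}$ nearest to $\delta_-$. The vector with $x_i^p=\hat t_i+(\delta_--e)h_i/H$ for $i<k$, $x_k^p=e$ and $x_i=0$ for $i>k$ is feasible. Its objective exceeds the global minimum by at most $13\,y_k^2/(p^2K)^2$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} The stated vector has $\sum_ix_i^p=b$. Its displacements $s_i=(\delta_--e)h_i/H$ satisfy $|s_i|/\hat t_i\le1/(2K)\le p/200$, by \eqref{eq:ah} and $\delta\le J/2$. So Lemma~\ref{lem:one}(d) applies, and the cost in \eqref{eq:reduced} is at most $N[1+7/(pK)]$.

\emph{Lower bound.} Take $\bt$ as in Lemma~\ref{lem:loc} and $\sigma$ as in \eqref{eq:sigma}. Put $\eta=84/(pK)<1$. We claim that
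\begin{equation}\label{eq:head}
 \sum_{i<k}\rho_i(t_i)\ge(1-\eta)\frac{\sigma^2}{2H}.
\end{equation}
For $\sigma\ge0$ this follows from \eqref{eq:up}. Let $\sigma<0$. By Lemma~\ref{lem:loc}, $t_i\in C_i$ for $i<k$, and the $\rho_i'(t_i)$, $i\le k$, have a common value $-m$. By strict convexity each $s_i=\hat t_i-t_i$, $i<k$, has the sign of $m$, so all are positive. Then $\rho_k'(t_k)<0$ forces $t_k<J$, and thus $|\sigma|<J$.

Since $\rho_i''$ increases on $C_i$, we have $mh_i\le s_i$, and summing gives $m\le|\sigma|/H$. Convexity and Lemma~\ref{lem:one}(c) give $ms_i\ge\rho_i(t_i)\ge s_i^2/(6h_i)$. Hence $s_i\le6h_im\le6\hat t_i/K$. Now Lemma~\ref{lem:one}(d) gives $\rho_i(t_i)\ge(1-\eta)s_i^2/(2h_i)$, and \eqref{eq:head} follows by Cauchy--Schwarz.

Next, let $u$ be the distance from $t_k$ to $\{0,J\}$. We claim that
\begin{equation}\label{eq:last}
 \rho_k(t_k)\ge\frac{p^2u^2}{14h_k}.
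\end{equation}
For $t_k\ge2^{-p}J$ this follows from Lemma~\ref{lem:one}(a) and (c). For smaller $t_k$, parts (b) and (c) give
\[
 \rho_k(t_k)\ge\Big(\frac{t_k}{2^{-p}J}\Big)^2\rho_k(2^{-p}J)\ge\frac{(2^p-1)^2t_k^2}{6h_k}\ge\frac{(p\log2)^2t_k^2}{6h_k},
\]
which implies \eqref{eq:last}.

The triangle inequality gives $|\sigma|+u\ge\delta$. Adding \eqref{eq:head} and \eqref{eq:last} and using Cauchy--Schwarz once more,
\[
 \Gamma\ge\frac{(1-\eta)\,\delta^2}{2H+14h_k/p^2}=\frac{(1-\eta)N}{1+7/(p^2K)}\ge N\Big(1-\frac{91}{p^2K}\Big).
\]
The excess of the stated vector is therefore at most $98N/(p^2K)$. The last assertion follows from $N\le J^2/(8Kh_k)\le y_k^2/(8p^2K)$.
\end{proof}

\begin{remark}
Suppose that $p$ is fixed, $y_k$ is of order one, and at least a fixed fraction of the $d$ coordinates lie in $(y_k,2y_k]$. Then $K$ has order $d$ by \eqref{eq:K}. The gap is $O(1/d)$, and it has exactly that order when $\delta/J$ stays away from zero. The explicit vector is within $O(1/d^2)$ of the global minimum.
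\end{remark}

\subsection{The worst case over all data}

The effective support can be small, so no decay in $d$ is possible at every radius. After integration over the constraint level, however, a sharp bound holds with no assumption on $\by$. The integral scales as $\|\by\|_\infty^{2+p}$, so we normalize $\|\by\|_\infty=1$.

\begin{proposition}\label{prop:integral}
Let $0<p<1$ and $c_p=(2-p)\theta^{2+p}/(48p^2)$. Then
\[
 \sup_{\by\in\mathbb{R}^d,\ \|\by\|_\infty=1}\ \int_0^{\|\by\|_p^p}\Gamma\,db=c_p\log d+O_p(1),
\]
and $\by=\mathbf{1}$ attains the supremum up to $O_p(1)$.
\end{proposition}

\begin{proof}
Put $u_k=y_k^{2+p}$, so that $1=u_1\ge\dots\ge u_d$. Constants $C$ depend only on $p$. For $k\ge2$, \eqref{eq:ah} gives
\[
 \int_{I_k}N\,db=\frac{J^3}{24H}=\frac{c_pu_k}{K_k}.
\]
If $p^2K_k\ge100$, then by Proposition~\ref{prop:sharp} the integral $\int_{I_k}\Gamma\,db$ differs from this by at most $Cu_k/(1+K_k)^2$. For the other $k$, including $k=1$, \eqref{eq:crude} gives $0\le\int_{I_k}\Gamma\,db\le u_k/p^2\le Cu_k/(1+K_k)^2$.

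For $\by=\mathbf{1}$ we have $K_k=k-1$, so the integral is $c_p\log d+O_p(1)$. For general $\by$,
\begin{equation}\label{eq:twosums}
 \int_0^{\|\by\|_p^p}\Gamma\,db\le c_p\sum_{k\ge2}\frac{u_k}{K_k}+C\sum_{k\ge1}\frac{u_k}{(1+K_k)^2}.
\end{equation}
If $k$ is the $j$th index with $y_k\in(2^{-l-1},2^{-l}]$, then $u_k\le4^{-l}$, and $K_k\ge(j-1)/20$ by \eqref{eq:K}. Summing over $j\ge1$ and $l\ge0$ shows that the second sum is bounded.

For the first sum, fix $i<k$, with all hatted quantities taken at $\omega_k$. Put $\zeta=\hat x_i/\hat x_k\ge1$ and $v=y_i/y_k\ge1$. By \eqref{eq:half},
\[
 \frac{h_k}{h_i}=\zeta^{2-2p}\Big[1+\frac{p(1-\zeta^{p-2})}{2-p}\Big]\le\zeta^{2-2p}(1+p\log\zeta)\le\zeta^2 .
\]
Also by \eqref{eq:half}, the left side of \eqref{eq:stat} has slope at least $1/2$ for $x\ge\hat x_k$. Hence $\zeta\le1+c(v-1)$ with $c=2/\theta\ge1$, and so $\zeta^2\le1+c^2(v^2-1)\le1+c^2(v^{2+p}-1)$. The inequality between the arithmetic and harmonic means now yields
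\[
 \frac{u_k}{K_k}\le\frac{u_k}{(k-1)^2}\sum_{i<k}\frac{h_k}{h_i}
 \le\frac{u_k}{k-1}+\frac{c^2}{(k-1)^2}\sum_{i<k}(u_i-u_k).
\]
The first terms sum to at most $1+\log d$. The others telescope:
\[
 \sum_{k=2}^d\frac1{(k-1)^2}\sum_{i<k}(u_i-u_k)
 =\sum_{j<d}(u_j-u_{j+1})\,j\sum_{k=j+1}^d\frac1{(k-1)^2}\le2 .
\]
Substitution in \eqref{eq:twosums} completes the proof.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Newton methods for $p>1$}

The dual \eqref{D}, the formulas \eqref{eq:gder} and the algorithm of Section~\ref{sec:convex} are taken from \citet{won}. Earlier methods work with the Fenchel dual, by nested bisection \citep{liu} or by projected Newton steps \citep{barbero}. The analysis of \citet{won} bounds $g''$ and $g'''$ separately over $[0,\|\by\|_q]$, which is how the data enter. Identity \eqref{eq:elastic} bounds their ratio instead. Monotone convergence of Newton's method on a convex scalar equation is classical, and is familiar for multiplier equations from trust-region methods \citep{more}. The factor-four potential is due to \citet{radzik}. What Proposition~\ref{prop:newton} adds is the data-free rate and the identification of the extremal recursion.

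\subsection{Shapley--Folkman bounds}

In the variables $t_i=|x_i|^p$, problem \eqref{P} is separable with one linear constraint. Theorem~1 of \citet{udell}, which sharpens \citet{aubin}, bounds the gap by the largest distance of a summand from its convex envelope. Here that distance is $\|\by\|_\infty^2$ times a constant depending on $p$. See \citet{bi} and \citet{kerdreux} for refinements of this approach. Evaluated at the coordinate that is actually fractional, the argument gives $\Gamma\le A_0$, so that one inequality in Proposition~\ref{prop:four} is classical. For $\by=\mathbf{1}$, the integral of $A_0$ over $b$ is proportional to $d$, whereas the true value is $c_p\log d+O_p(1)$.

The principle that smoothness improves on Shapley--Folkman is also not new. \citet{bonnans} exploit a smooth coupling term. Closest to our setting, \citet{dey} show that the Lagrangian dual of smooth block-structured problems is asymptotically tight. Our results concern the single problem \eqref{P}, but they hold in every dimension for all data, bound the gap from both sides, and identify the leading constants.

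\subsection{Non-convex projection and exactness of the dual}

\citet{dasgupta} propose an exhaustive search for $p<1$, and \citet{yang} prove convergence of a reweighted $\ell_1$ method to stationary points. The construction behind $A_-$ uses the same linearization of the constraint as the latter. \citet{yukawa} study the discontinuous solution paths of the penalized and constrained problems and the correspondence between them. That strong duality amounts to solvability of a dual inclusion is a saddle-point fact; \citet{hou} develop it for affinely constrained non-convex proximal problems. The new part of Corollary~\ref{cor:measure} is the exact size of the set where it fails. The first step of Lemma~\ref{lem:loc}, that at most one positive coordinate lies in its concave region, is a standard argument for allocation with S-shaped returns \citep{ginsberg}.

\section{Discussion}

For $p<1$, the accuracy of the univariate dual is not explained by strong duality, which fails on a fixed fraction of the constraint levels for every data vector. It is explained by the active coordinates sharing the cost of one jump, which divides the gap by the effective support size. For $p>1$, the line search is unnecessary once the iteration starts below the optimal multiplier.

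As in \citet{won}, our iteration counts treat the univariate proximal map as exact. We have not optimized the constants $4$ and $100$ in Propositions~\ref{prop:four} and~\ref{prop:sharp}, and the exact worst case of Newton ascent for $1<p<2$ remains to be found.

\begin{thebibliography}{99}\small

\bibitem[Aubin and Ekeland(1976)]{aubin}
Aubin, J.-P. and I. Ekeland (1976). Estimates of the duality gap in nonconvex optimization. \emph{Mathematics of Operations Research} 1, 225--245.

\bibitem[Bahmani and Raj(2013)]{bahmani}
Bahmani, S. and B. Raj (2013). A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares. \emph{Applied and Computational Harmonic Analysis} 34, 366--378.

\bibitem[Barbero and Sra(2018)]{barbero}
Barbero, \'A. and S. Sra (2018). Modular proximal optimization for multidimensional total-variation regularization. \emph{Journal of Machine Learning Research} 19. arXiv:1411.0589.

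\bibitem[Bi and Tang(2016)]{bi}
Bi, Y. and A. Tang (2016). Refined Shapley--Folkman lemma and its application in duality gap estimation. arXiv:1610.05416.

\bibitem[Bonnans et~al.(2022)]{bonnans}
Bonnans, J.~F., K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan (2022). Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

\bibitem[Das Gupta and Kumar(2013)]{dasgupta}
Das Gupta, M. and S. Kumar (2013). Non-convex p-norm projection for robust sparsity. In \emph{IEEE International Conference on Computer Vision}, 1593--1600.

\bibitem[Dey and Xu(2026)]{dey}
Dey, S.~S. and J. Xu (2026). Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley--Folkman perspective. arXiv:2601.19003.

\bibitem[Ginsberg(1974)]{ginsberg}
Ginsberg, W. (1974). The multiplant firm with increasing returns to scale. \emph{Journal of Economic Theory} 9, 283--292.

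\bibitem[Hou et~al.(2026)]{hou}
Hou, D., T. Tang, K.-C. Toh, and S. Wang (2026). On the efficient computation of proximal operators of affine-constrained nonconvex functions. arXiv:2602.23626.

\bibitem[Kerdreux et~al.(2017)]{kerdreux}
Kerdreux, T., I. Colin, and A. d'Aspremont (2017). An approximate Shapley--Folkman theorem. arXiv:1712.08559.

\bibitem[Liu and Ye(2010)]{liu}
Liu, J. and J. Ye (2010). Efficient $\ell_1/\ell_q$ norm regularization. arXiv:1009.4766.

\bibitem[Marjanovic and Solo(2012)]{marjanovic}
Marjanovic, G. and V. Solo (2012). On $l_q$ optimization and matrix completion. \emph{IEEE Transactions on Signal Processing} 60, 5714--5724.

\bibitem[Mor\'e and Sorensen(1983)]{more}
Mor\'e, J.~J. and D.~C. Sorensen (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing} 4, 553--572.

\bibitem[Radzik(1992)]{radzik}
Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In \emph{33rd IEEE Symposium on Foundations of Computer Science}, 659--669.

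\bibitem[Udell and Boyd(2016)]{udell}
Udell, M. and S. Boyd (2016). Bounding duality gap for separable problems with linear constraints. \emph{Computational Optimization and Applications} 64, 355--378. arXiv:1410.4158.

\bibitem[Won et~al.(2022)]{won}
Won, J.-H., K. Lange, and J. Xu (2022). A unified analysis of convex and non-convex $\ell_p$-ball projection problems. arXiv:2203.00564.

\bibitem[Yang et~al.(2022)]{yang}
Yang, X., J. Wang, and H. Wang (2022). Towards an efficient approach for the nonconvex $\ell_p$ ball projection: algorithm and analysis. \emph{Journal of Machine Learning Research} 23(101), 1--31.

\bibitem[Yukawa and Amari(2016)]{yukawa}
Yukawa, M. and S. Amari (2016). $\ell_p$-regularized least squares ($0<p<1$) and critical path. \emph{IEEE Transactions on Information Theory} 62, 488--502.

\end{thebibliography}
\end{document}
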